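# The Round Complexity of Screening Biased Devices by Loss Gaps in Federated Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended SAFL method of Nguyen, Kim, and Shim tries to keep biased devices out of the global model by making each upload depend on the performance gap between the global and local models. We determine how far this mechanism can be improved in federated mean estimation in $\mathbb R^d$. A fraction $\varepsilon\le 1/10$ of $n\ge d/\varepsilon$ devices holds arbitrary data, the optima of the others have covariance at most the identity, and all devices follow the protocol. In each of $R$ rounds, the server learns every device's exact loss gap at $B$ models of its choice, and then $B$ weighted sums of the local models. For large $d$ and $B\le d^{1/10}$, we prove that every such scheme has squared error at least $c\,\varepsilon d^{c/R}$ on some instance with probability at least $1/2$, where $c>0$ is absolute. Conversely, we give a scheme with $B=O(R^2\log(nR))$ whose squared error is $O(\varepsilon d^{3.3/R})$ with high probability. Hence, for $100\ln^2 d\,\ln n\le B\le d^{1/10}$, the optimal error $O(\varepsilon)$ takes $\Theta(\log d)$ rounds.

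## I. Introduction

In federated learning (FL), devices train on their own data and a server combines their models, usually by a weighted average [2]. A few devices with unrepresentative data can move this average arbitrarily far. The server must limit their influence without seeing the data.

Nguyen, Kim, and Shim address this in the extended version of simulated annealing-based FL (SAFL) [1, Sec. IV]. Each device compares the performance of the global model with that of its own model, and uploads with a probability that decreases in the gap. Inverse distance aggregation [3], the iterative geometric median [4], and centered clipping [5] also choose weights from one scalar per device. The evidence in [1] that this screening protects the global model is experimental.

A familiar example, of the kind used against the geometric median in [6], shows what can go wrong. Let device $k$ have loss $\frac12\|w-\theta_k\|^2$. Spread the regular devices evenly over the points $\pm\sqrt{d-1}\,e_j$, $2\le j\le d$, so that their best common model is $0$. Put the remaining fraction $\varepsilon$ of the devices at $he_1$, where $h^2=(d-1)/(1-2\varepsilon)$. The plain average is $\varepsilon he_1$, and it is equally far from every device, since
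$$d-1+\varepsilon^2h^2=(1-\varepsilon)^2h^2 .$$
Weighting the devices by a common function of their current gaps therefore returns the same average. Its squared error exceeds $\varepsilon^2(d-1)$.

This example does not defeat screening in general. A model displaced along $e_1$ would expose the biased devices at once. The server has to find such directions, and we ask how many rounds this takes.

Our results are the following.

- We propose *gradual screening*, which removes weight from devices while a power iteration is still running (Section II). With $O(R^2\log(nR))$ models per round, it reaches squared error $O(\varepsilon d^{3.3/R})$ in $R$ rounds under a covariance bound on the regular devices (Section III).
- We prove a lower bound $c\,\varepsilon d^{c/R}$ for every adaptive, randomized scheme based on loss gaps and weighted sums. It holds for large $d$, $n\ge d/\varepsilon$, and up to $d^{1/10}$ models per round, even with exact arithmetic (Section IV).

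If all local models are available, spectral filtering attains the optimal error $O(\varepsilon)$ [7], [8]. The closest algorithms to ours are its fast versions [9], [10]. They nest a matrix polynomial of logarithmic degree inside at least logarithmically many filtering steps, whereas ours has logarithmic depth in total. The closest lower bound concerns finding an eigenvector from matrix–vector products [11]. It does not cover loss gaps, which also reveal exact distances. A computational link between robust aggregation and directions of large variance appears in [12]. To our knowledge, matching round bounds for robust aggregation have not been given before.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. A Gaussian matrix has independent $N(0,1)$ entries. We write TV for total variation distance and KL for relative entropy.

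## II. Screening Schemes and the Proposed Algorithm

There are $n\ge2$ devices. Device $k$ has the loss
$$F_k(w)=\tfrac12\|w-\theta_k\|^2,\qquad \theta_k\in\mathbb R^d .$$
Up to a constant, this is the squared loss on a dataset with mean $\theta_k$. It satisfies the curvature assumption of [1] with $\mu=\lambda=1$. Local training returns $\theta_k$, so the *loss gap* of a model $w$ is $F_k(w)-F_k(\theta_k)=F_k(w)$.

A *screening scheme of width $B$* works in rounds of two steps.

1. **Probe.** The server broadcasts at most $B$ models $w$ and learns $F_k(w)$ for each of them and every $k$.
2. **Aggregate.** The server chooses at most $B$ vectors $a\in\mathbb R^n$ and learns $\sum_k a_k\theta_k$ for each of them.

After $R$ rounds it outputs $\widehat w$. All choices, including the output, are arbitrary measurable functions of earlier answers and a random seed.

Suppose the accuracy in extended SAFL is replaced by any known function of the loss. The server can then toss the upload coins itself, so the global models of that method come from a scheme of width one. Each reweighting step in [3]–[5] is also a round of width one. Stopping local gradient descent from $w$ early gives no more information, since it returns a known linear combination of $w$ and $\theta_k$. The server may inspect $B$ individual models per round, but it cannot read all $n$ of them at once.

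For nonzero weights $\omega\in[0,1]^n$, define
$$\bar\theta(\omega)=\frac{\sum_k\omega_k\theta_k}{\sum_k\omega_k},\qquad 
M(\omega)=\frac1n\sum_k\omega_k(\theta_k-\bar\theta(\omega))(\theta_k-\bar\theta(\omega))^T .$$
Probing $0$ and $y$ reveals all the numbers
$$\langle\theta_k,y\rangle=F_k(0)-F_k(y)+\tfrac12\|y\|^2 .$$
Their weighted mean is $\langle\bar\theta(\omega),y\rangle$. A single weighted sum then gives
$$M(\omega)y=\sum_k\frac{\omega_k}{n}\langle\theta_k-\bar\theta(\omega),y\rangle\,\theta_k. \tag{1}$$

The same numbers let the server run the standard one-dimensional filter (see [8], [9]) without further communication.

> **Filter$(y)$.** While $y^TM(\omega)y>8\|y\|^2$, compute $\tau_k=\langle\theta_k-\bar\theta(\omega),y\rangle^2$ and replace each $\omega_k$ by $\omega_k\big(1-\tau_k/\max_{l:\omega_l>0}\tau_l\big)$.

Filtering along a random vector makes the weights depend on it, so that vector cannot be treated as random again. We therefore keep a reserve of vectors. They take part in the power iteration but do not affect the weights until a preassigned round. The block $V_{s,j}$ below is created in round $s$ and used for filtering in round $j$.

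> **Algorithm 1: Gradual screening**
>
> **Input:** the number of rounds $R$. Set $b=\lceil48\ln(nR)\rceil$ and $\omega=\mathbf 1$.
>
> **For** $t=1,\dots,R$:
>
> 1. For $j=t,\dots,R$, draw a new $d\times b$ Gaussian matrix $\Xi_{t,j}$ and set $V_{t,j}=\Xi_{t,j}$.
> 2. Probe $0$ and all columns of $V_{s,j}$ with $s\le t\le j$.
> 3. Run Filter$(y)$ for every column $y$ of $V_{1,t},\dots,V_{t,t}$. Write $M_t$ for the resulting $M(\omega)$.
> 4. If $t<R$, use (1) to replace $V_{s,j}$ by $M_tV_{s,j}$ for all $s\le t<j$. If $t=R$, aggregate $\bar\theta(\omega)$.
>
> **Output:** $\widehat w=\bar\theta(\omega)$.

This is a screening scheme of width at most $R^2b+1$.

## III. Error Analysis of Gradual Screening

An instance consists of the points $\theta_k$ and an unknown set $\mathcal S$ of *regular* devices. The other devices are *biased*. They follow the protocol, but their data are unrestricted. The target is the minimizer of the regular devices' total loss,
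$$w_*=\frac1{|\mathcal S|}\sum_{k\in\mathcal S}\theta_k .$$
We use the usual assumptions of robust mean estimation [7]–[9].

- **C1.** $|\mathcal S|\ge(1-\varepsilon)n$, where $0<\varepsilon\le1/10$.
- **C2.** $\frac1{|\mathcal S|}\sum_{k\in\mathcal S}(\theta_k-w_*)(\theta_k-w_*)^T\preceq I$.

A known bound $\sigma^2I$ reduces to C2 by scaling.

**Theorem III.1.** *Under C1 and C2, with probability at least $1-1/n$, Algorithm 1 satisfies*
$$\|\widehat w-w_*\|^2\le106\,\varepsilon\,d^{3.3/R}.$$

**Remark III.2.** For $R=\lceil\ln d\rceil$ the error is $O(\varepsilon)$. Random sketches of matrix powers are already used in [9], [10]. What is new here is that the power iteration need not restart when the matrix changes. Lemma III.4 is the reason.

*Proof of Theorem III.1.* We bound $\lambda_t=\|M_t\|$ by estimating a product of the matrices $M_i$ from above and below. Two lemmas are needed.

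**Lemma III.3.** *Under C1 and C2, every call to Filter terminates, and $M(\omega)$ never increases in the semidefinite order. At all times,*
$$\|\bar\theta(\omega)-w_*\|^2\le3.2\,\varepsilon\,(1+\|M(\omega)\|).$$

**Lemma III.4.** *Let $M_s\succeq\dots\succeq M_t\succeq0$ and $J_{s,t}=M_{t-1}\cdots M_s$, with $J_{s,s}=I$. Then*
$$\operatorname{tr}(J_{s,t}^TM_tJ_{s,t})\ge\|M_t\|^{2(t-s)+1}.$$

They are proved in Appendices A and B.

Fix $s\le t$, and write $J=J_{s,t}$ and $\Xi=\Xi_{s,t}$. In round $t$ we have $V_{s,t}=J\Xi$. The matrices $M_1,\dots,M_{t-1}$ depend only on blocks whose second index is less than $t$. Thus $\Xi$ is independent of $J$.

We claim that, except with probability $n^2e^{-b/16}$,
$$\|J\Xi\|_F^2\le2b\|J\|_F^2,\qquad 
\|\Xi^TJ^T(\theta_k-\theta_l)\|^2\ge\tfrac b2\|J^T(\theta_k-\theta_l)\|^2\quad\text{for all }k,l. \tag{2}$$
The Chernoff bounds for $\chi_b^2\le b/2$ and for $\chi_b^2\ge2b$ are both at most $e^{-b/16}$. The first handles each pair $k,l$. The second also applies to $\|J\Xi\|_F^2/\|J\|_F^2$ when $J\neq0$, by Jensen's inequality, because this ratio is a convex combination of $\chi_b^2$ variables. This proves the claim. By the choice of $b$, (2) holds for all $s\le t$ with probability at least $1-1/n$. Assume that it does.

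For the weights at the end of round $t$,
$$M_t=\frac{1}{2n\sum_k\omega_k}\sum_{k,l}\omega_k\omega_l(\theta_k-\theta_l)(\theta_k-\theta_l)^T .$$
Consequently,
$$\operatorname{tr}(J^TM_tJ)\overset{(a)}\le\frac2b\operatorname{tr}(\Xi^TJ^TM_tJ\Xi)\overset{(b)}\le\frac{16}b\|J\Xi\|_F^2\overset{(c)}\le32\|J\|_F^2 . \tag{3}$$
Here (a) and (c) use (2). Step (b) uses the stopping rule of Filter and the monotonicity of $M(\omega)$.

By (3),
$$\|J_{s,i+1}\|_F^2=\operatorname{tr}(J_{s,i}^TM_i^2J_{s,i})\le32\lambda_i\|J_{s,i}\|_F^2 .$$
Iterate this from $\|J_{s,s}\|_F^2=d$, apply (3) once more, and compare with Lemma III.4. The result is
$$\Big(\frac{\lambda_t}{32}\Big)^{2(t-s)+1}\le d\prod_{i=s}^{t-1}\frac{\lambda_i}{32}. \tag{4}$$

Let $\kappa=1/(1-\ln2)<3.3$, so that $1+\kappa\ln2=\kappa$. We prove $\lambda_t\le32d^{\kappa/t}$ by induction, taking $s=\lceil t/2\rceil$ in (4).

- If $t$ is odd, including $t=1$, the power on the left is $t$ and $\sum_{i=s}^{t-1}1/i\le\ln2$. The right side is at most $d^\kappa$.
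- If $t$ is even, the power is $t+1$ and the sum is at most $\ln2+1/t$. The right side is at most $d^{\kappa(t+1)/t}$.

Both cases give the claim. Lemma III.3 then bounds the squared error by $3.2\varepsilon(1+32d^{3.3/R})\le106\varepsilon d^{3.3/R}$. $\square$

## IV. Lower Bound for All Screening Schemes

The next theorem shows that no choice of probes, upload rule, or server update improves the order $1/R$ of the exponent.

**Theorem IV.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\beta\le1/10$, let $d$ be sufficiently large in terms of $\beta$, and let $0<\varepsilon\le1/10$ and $n\ge d/\varepsilon$. For every $R$-round screening scheme of width $B\le d^\beta$, there is an instance satisfying C1 and C2 on which, with probability at least $1/2$,*
$$\|\widehat w-w_*\|^2\ge c\big(\varepsilon\sqrt\Lambda+\varepsilon^2\Lambda\big),\qquad \Lambda=d^{\frac{1-5\beta}{2R+9/\beta}} .$$

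**Corollary IV.2.** *Let $d$ be sufficiently large, $0<\varepsilon\le1/10$, $n\ge d/\varepsilon$, and $100\ln^2d\,\ln n\le B\le d^{1/10}$. Let $3000\le K\le d$. The least number of rounds in which a scheme of width $B$ guarantees squared error at most $K\varepsilon$ with probability $2/3$, under C1 and C2, is*
$$\Theta\Big(\frac{\log d}{\log K}\Big),$$
*with absolute implied constants.*

*Proof.* Theorem IV.1 with $\beta=1/10$ forces $K\ge c\,d^{1/(368R)}$. Conversely, Theorem III.1 applies with $R=\lceil3.3\ln d/\ln(K/106)\rceil\le\lceil\ln d\rceil$. The required width is at most $100\ln^2d\,\ln n$. $\square$

**Remark IV.3.** Fix $\varepsilon$, let $n\ge d/\varepsilon$ be polynomial in $d$, and take a polylogarithmic width in the range of the corollary. As $d\to\infty$, the exponent of $d$ in the optimal error lies between $(1/2-o(1))/R$ and $3.3/R$, where $o(1)$ refers to large $R$. To see this, take $\beta=R^{-1/2}$.

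**Remark IV.4.** The proof plants the bias in a Gaussian matrix. The main obstacle is that gaps reveal the exact row norms, and conditioning on these destroys the Gaussian structure. We append randomly rotated coordinates that make the norms equal, and show that these coordinates can be simulated from matrix–vector products.

*Proof of Theorem IV.1.* Put $r=\sqrt{\Lambda/3}$.

If $r<40$, an error of order $\varepsilon$ suffices, and the standard two-point example gives it. Place $\lfloor\varepsilon n\rfloor$ devices at $e_1/\sqrt\varepsilon$ and the rest at $0$. Both the set of all devices and the set of devices at $0$ are valid choices of $\mathcal S$. Their means differ by at least $\sqrt\varepsilon/2$. For one of them, the squared error is at least $\varepsilon/16$ with probability at least $1/2$.

Now assume $r\ge40$. This implies $R\le\ln d\le d^\beta$. Define
$$\varphi=\min\Big\{1,\frac{\varepsilon r}{40}\Big\},\qquad p=\frac{\varepsilon}{40\varphi},\qquad \rho=pr=\max\Big\{1,\frac{\varepsilon r}{40}\Big\},$$
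$$L=\lceil d^\beta\rceil,\qquad m=\Big\lfloor\frac d{3L}\Big\rfloor,\qquad N=mL .$$
Then $\varphi\ge\varepsilon$, $p\le1/40$, and $N\le d/3\le\varepsilon n/3$.

Draw the following independently:

- an $m\times m$ Gaussian matrix $G$;
- a uniform vector $v\in\{\pm m^{-1/2}\}^m$;
- Bernoulli$(p)$ variables $\chi_1,\dots,\chi_m$;
- Haar orthogonal $2m\times2m$ matrices $U_1,\dots,U_L$.

Set $u_i=\chi_i-p$ and
$$Y=G+r\,uv^T . \tag{5}$$
We use the standard bound $\Pr(\|G\|>3\sqrt m)\le e^{-m/2}$ [13]. When $\|G\|\le3\sqrt m$,
$$\frac{\|YY^T\|}{N}\le\frac{(3+r)^2}{L}\le\Lambda d^{-\beta}\le d^{-\beta/2}. \tag{6}$$
In that case let
$$\Gamma=NI-YY^T,\qquad Z=[\,\Gamma^{1/2}\ \ 0\,]\in\mathbb R^{m\times2m}.$$
Otherwise let $Z=0$. Form
$$X=\begin{bmatrix}Y&ZU_1&&\\ \vdots&&\ddots&\\ Y&&&ZU_L\end{bmatrix}.$$
It has $N$ rows and $m+2mL\le d$ columns. Append zero columns to reach dimension $d$. When $\|G\|\le3\sqrt m$, every row has squared norm exactly $N$.

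Using a fixed assignment, give each row of $X/(6\sqrt\varphi)$ to $\lfloor\varphi n/N\rfloor$ devices as their point $\theta_k$. Call these devices *active*. The others are *idle* and have $\theta_k=0$. An active device is biased if its row comes from an index $i$ with $\chi_i=1$. The idle devices are regular if $\varphi<1$ and biased if $\varphi=1$.

For $w\in\mathbb R^d$, let $w^{(0)}$ denote its first $m$ coordinates. A *batch of size $Q$* consists either of at most $Q$ products $Yy$ or of at most $Q$ products $Y^Ta$. Its vectors may depend on the answers to earlier batches. Below, $o(1)$ refers to $d\to\infty$ with $\beta$ fixed, uniformly in the other parameters.

**Lemma IV.5.** *With probability at least $0.95-o(1)$, the instance satisfies C1 and C2, and every $w$ with $\|w-w_*\|\le\rho\sqrt\varphi/72$ obeys*
$$|\langle w^{(0)},v\rangle|\ge\|w^{(0)}\|/28>0 .$$

**Lemma IV.6.** *There is a randomized algorithm that accesses $Y$ only through at most $2R+9/\beta$ batches of size $2LBR$ and has the following property. Conditionally on any $(G,u,v)$ with $\|G\|\le3\sqrt m$, the law of its output is within TV distance $2d^{4\beta-1}$ of the law of $\widehat w$.*

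**Lemma IV.7.** *If a unit vector $\widehat v$ is computed from $H$ batches of size $Q$ on the matrix (5), then*
$$\mathbb E\langle\widehat v,v\rangle^2\le\frac{4Q}{m}(1+2r^2)^H .$$

These are proved in Appendices C, D, and E.

Apply Lemma IV.7 to the normalized first block of the output in Lemma IV.6, using any fixed unit vector if that block is zero. We have $1+2r^2\le\Lambda$, $Q\le4d^{3\beta}$, and $m\ge d^{1-\beta}/7$. Therefore
$$\mathbb E\langle\widehat v,v\rangle^2\le112\,d^{4\beta-1}d^{1-5\beta}=112\,d^{-\beta}.$$
By Markov's inequality and Lemma IV.6, the event $|\langle\widehat w^{(0)},v\rangle|\ge\|\widehat w^{(0)}\|/28>0$ has probability $o(1)$.

Lemma IV.5 now shows that, with probability at least $0.9$, the instance satisfies C1 and C2 and
$$\|\widehat w-w_*\|^2>\frac{\varphi\rho^2}{72^2}=\frac1{72^2}\max\Big\{\frac{\varepsilon r}{40},\Big(\frac{\varepsilon r}{40}\Big)^2\Big\}.$$
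By averaging, this holds with probability at least $1/2$ on some fixed instance satisfying C1 and C2. Substituting $r^2=\Lambda/3$ finishes the proof. $\square$

## V. Conclusion

In mean estimation, reweighting by the current loss gap can leave a squared error of order $\varepsilon^2d$. Gaps and weighted sums nevertheless contain enough information to reach the optimal error $O(\varepsilon)$. In the range of Corollary IV.2, this takes $\Theta(\log d)$ rounds, and gradual screening is round-optimal up to a constant factor at every error level covered there.

We have not determined the constant in the exponent. The case of width one also remains open: the lower bound is $\Omega(\log d)$ rounds, while running Algorithm 1 one query at a time takes $O(\log^3d\,\log n)$. Our upper bound assumes truthful reports, so it protects against biased data and not against devices that deviate from the protocol.

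## Appendix A: Proof of Lemma III.3

This is the standard filter argument [8], [9], with explicit constants. Monotonicity follows because weights only decrease and
$$y^TM(\omega)y=\min_{x\in\mathbb R}\frac1n\sum_k\omega_k(\langle\theta_k,y\rangle-x)^2 .$$

Call $\omega$ *safe* if $\sum_{k\in\mathcal S}(1-\omega_k)\le\sum_{k\notin\mathcal S}(1-\omega_k)$. The initial weights are safe. Safe weights satisfy $\sum_{k\in\mathcal S}(1-\omega_k)\le\varepsilon n$ and $\sum_{k\in\mathcal S}\omega_k\ge0.8n$.

Fix safe weights and a unit vector $y$. Put $x_k=\langle\theta_k-w_*,y\rangle$, let $\bar x$ be the weighted mean of the $x_k$, and let $V=y^TM(\omega)y$. Since $\sum_{k\in\mathcal S}x_k=0$,
$$\bar x\sum_{k\in\mathcal S}\omega_k=-\sum_{k\in\mathcal S}(1-\omega_k)x_k+\sum_{k\notin\mathcal S}\omega_k(x_k-\bar x).$$
By Cauchy–Schwarz, the two sums on the right have absolute values at most $n\sqrt\varepsilon$ and $n\sqrt{\varepsilon V}$. Hence
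$$\bar x^2\le3.2\,\varepsilon(1+V).$$
Maximizing over $y$ gives the error bound for safe weights.

If $V>8$, then
$$\frac1n\sum_{k\in\mathcal S}\omega_k(x_k-\bar x)^2\le1+\bar x^2\le1+0.32(1+V)\le V/2 .$$
So at most half of the weight removed in a filter step is regular, and safety is preserved. Every step sets a positive weight to zero, so there are at most $n$ steps. $\square$

## Appendix B: Proof of Lemma III.4

Let $\lambda=\|M_t\|$. We may assume $\lambda>0$.

Suppose $M\succeq0$ and $y^TMy\ge\lambda\|y\|^2>0$. The moments $m_j=y^TM^jy$ are log-convex by Cauchy–Schwarz, so
$$\frac{m_3}{m_2}\ge\frac{m_2}{m_1}\ge\frac{m_1}{m_0}\ge\lambda .$$
Thus $y'=My$ satisfies $\|y'\|\ge\lambda\|y\|$ and $y'^TMy'\ge\lambda\|y'\|^2$. The last inequality remains true with any $M'\succeq M$ in place of $M$.

Start from a unit top eigenvector $y$ of $M_t$. Apply this observation to $M_{t-1},M_{t-2},\dots,M_s$ in turn. We obtain
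$$\|J_{s,t}^Ty\|=\|M_s\cdots M_{t-1}y\|\ge\lambda^{t-s}.$$
Since $M_t\succeq\lambda yy^T$, the trace is at least $\lambda\|J_{s,t}^Ty\|^2\ge\lambda^{2(t-s)+1}$. $\square$

## Appendix C: Proof of Lemma IV.5

Let $\bar g$ be the mean of the rows of $G$ with $\chi_i=0$. Consider the event
$$\|G\|\le3\sqrt m,\qquad \sum_i\chi_i\le20pm,\qquad |\langle\bar g,v\rangle|\le\tfrac12 .$$
The second condition has probability at least $0.95$ by Markov's inequality. It leaves at least $m/2$ indices with $\chi_i=0$. Given such indicators and $v$, the variable $\langle\bar g,v\rangle$ is centered normal with variance at most $2/m$. The event therefore has probability at least $0.95-o(1)$. Assume that it holds.

*Condition C1.* At most $20p\varphi n=\varepsilon n/2$ active devices are biased. If $\varphi=1$, fewer than $N\le\varepsilon n/3$ devices are idle. This proves C1.

*Condition C2.* The covariance is bounded by the second moment about any point. Use the origin if $\varphi<1$, in which case $\rho=1$ and the idle devices contribute nothing. Use $(-\rho v/6,0,\dots,0)$ if $\varphi=1$.

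After the corresponding centering, the first block of the regular rows of $X$ consists of $L$ copies of a row submatrix of $G-\mathbf 1v^T$ or of $G$. Its norm is at most $4\sqrt N$. The remaining part is block diagonal, with norm at most $\sqrt N$. So the covariance has norm at most
$$\frac1{0.9n}\cdot\frac{\varphi n}{N}\cdot\frac{25N}{36\varphi}<1 .$$

*Position of the target.* At least $2\varphi n/3$ devices are active, and at least half of these are regular. Therefore
$$w_*^{(0)}=\gamma(\bar g-\rho v)\quad\text{for some }\gamma\ge\sqrt\varphi/18 .$$
Also $\|\bar g\|\le\|G\|/\sqrt{m/2}<5$ and $\rho\ge1$. If $\|w-w_*\|\le\rho\sqrt\varphi/72$, then $\|w-w_*\|\le\gamma\rho/4$. It follows that $|\langle w^{(0)},v\rangle|\ge\gamma\rho/4$ and $\|w^{(0)}\|\le7\gamma\rho$. $\square$

## Appendix D: Proof of Lemma IV.6

Fix $(G,u,v)$ with $\|G\|\le3\sqrt m$. Every active device has $\|\theta_k\|^2=N/(36\varphi)$, and every idle device has $\theta_k=0$. A probe is therefore answered by one product with $Y$ and one with each $ZU_j$. A weighted sum is answered by $Y^Ta_j$ and $U_j^TZ^Ta_j$ for $j=1,\dots,L$. Here $a_j\in\mathbb R^m$ lists the total weights on the rows of the $j$-th copy of $Y$.

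*Step 1: Exact simulation from a seed.* Treat each $j$ independently and write $U=U_j$. We sample $U$ only as needed, as in [14]. A related use of rotational invariance appears in [15].

Maintain orthonormal lists $(y_i)$ and $(x_i)$ with $Uy_i=x_i$. Given the past, $U$ is a Haar isometry between their orthogonal complements. To evaluate $Uy$, normalize the component of $y$ orthogonal to the list $(y_i)$, if it is nonzero, and append it. Its image is a uniform unit vector orthogonal to the list $(x_i)$. Evaluate $U^Tx$ symmetrically.

Let $q=BR$, and let $\Xi$ be a $2m\times q$ Gaussian matrix. Whenever a new random $x_i$ is required, take the next unused column of $\Xi$, project it off the current list, and normalize. This has the correct law.

Every $x_i$ is then a linear combination of columns of $\Xi$ and of vectors $Z^Ta$ from aggregation queries. Its coefficients are determined by the inner products among these vectors. Define the *seed*
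$$(\Phi,\Psi)=(Z\Xi,\ \Xi^T\Xi).$$
The inner products in question are the entries of $\Psi$, the entries of $a^T\Phi$, and the numbers
$$a^T\Gamma a'=N\langle a,a'\rangle-\langle Y^Ta,Y^Ta'\rangle .$$

An aggregation answer is $U^TZ^Ta=\sum_i\langle Z^Ta,x_i\rangle y_i$. It needs only these inner products. A probe answer is $ZUy=\sum_i\langle y,y_i\rangle Zx_i$. It is a known combination of columns of $\Phi$ and of vectors $\Gamma a=Na-Y(Y^Ta)$, with $a$ from earlier rounds.

Given the $L$ seeds, each round can thus be simulated exactly with two batches. The first has at most $B+LB$ products with $Y$. The second has at most $LB$ products with $Y^T$.

*Step 2: Generating the seed.* Split $\Xi$ into two $m\times q$ blocks $\Xi_1$ and $\Xi_2$. Then
$$\Phi=\Gamma^{1/2}\Xi_1,\qquad \Psi=\Xi_1^T\Xi_1+W,\qquad W=\Xi_2^T\Xi_2 .$$
Let $P$ be the Taylor polynomial of $\sqrt{1-x}$ at $0$ of degree $D=\lceil4/\beta\rceil$. The simulator draws $\Xi$ itself and replaces $\Phi$ by
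$$\widetilde\Phi=\sqrt N\,P(YY^T/N)\,\Xi_1 .$$
For all $L$ seeds together, this takes $2D\le9/\beta$ batches of size $Lq$. If a later computation is undefined, the simulator outputs $0$.

The nonconstant Taylor coefficients of $\sqrt{1-x}$ have absolute values summing to one. The remainder is therefore at most $x^{D+1}$ on $[0,1]$. By (6), for large $d$,
$$\widetilde\Phi=\Gamma^{1/2}T\Xi_1,\qquad T=T^T,\qquad \|T-I\|\le\eta:=2d^{-2}.$$

*Step 3: Comparing the seeds.* Put $\Xi_1'=T\Xi_1$ and $\Delta=\Xi_1^T(I-T^2)\Xi_1$. Then
$$(\widetilde\Phi,\Psi)=\big(\Gamma^{1/2}\Xi_1',\ \Xi_1'^T\Xi_1'+W+\Delta\big).$$
In an eigenbasis of $T$, each entry of $\Xi_1'$ has KL divergence at most $2\eta^2$ from $N(0,1)$. Pinsker's inequality gives $\mathrm{TV}(\Xi_1',\Xi_1)\le\eta\sqrt{mq}$.

The Wishart matrix $W$ is independent of $\Xi_1$. Its density $f$ is proportional to $\det(W)^{(m-q-1)/2}e^{-\operatorname{tr}W/2}$ on positive definite matrices, and $\mathbb EW^{-1}=I/(m-q-1)$. For large $d$ we have $m\ge q+4$, so $f$, extended by zero, is continuously differentiable. For a fixed symmetric $\Delta$,
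$$\int|\partial_\Delta f|=\tfrac12\mathbb E\Big|\operatorname{tr}\big(((m-q-1)W^{-1}-I)\Delta\big)\Big|\le q\|\Delta\| .$$
Integrating along the shift gives $\mathrm{TV}(W+\Delta,W)\le q\|\Delta\|/2$. Moreover, $\mathbb E\|\Delta\|\le3\eta mq$.

The exact and generated seeds are hence within TV distance
$$\eta\sqrt{mq}+\tfrac32\eta mq^2\le3\eta mq^2 .$$
Over all $L$ seeds, the distance is at most $3\eta Nq^2\le2d^{4\beta-1}$. Running Step 1 cannot increase it. $\square$

## Appendix E: Proof of Lemma IV.7

We adapt the information recursion of Simchowitz, El Alaoui, and Recht [11] to batches on both sides of $Y$. By conditioning on its random seed, assume that the algorithm is deterministic. By Gram–Schmidt, assume that all vectors multiplied by $Y$ are orthonormal, and likewise for $Y^T$.

Let $\mathbb P_h$ be the joint law of $(u,v)$ and the answers to the first $h$ batches. Let $\mathbb P_h^0$ be the corresponding law when $Y$ is replaced by $G$. Under $\mathbb P_h^0$, the answers are independent of $(u,v)$. Put $I_h=\mathrm{KL}(\mathbb P_h\|\mathbb P_h^0)$, so that $I_0=0$.

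*Information bounds overlap.* Let $\xi$ be either $u$ or $\sqrt m\,v$. Hoeffding's lemma gives $\mathbb Ee^{\langle\xi,x\rangle}\le e^{\|x\|^2/2}$. Let $A$ be a fixed matrix with at most $Q$ orthonormal columns, and let $g$ be an independent standard normal vector. Then
$$\mathbb Ee^{\|A^T\xi\|^2/4}=\mathbb Ee^{\langle\xi,Ag\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}\le2^{Q/2}\le e^Q .$$
Apply the variational inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb P^0)+\ln\mathbb E_{\mathbb P^0}e^f$. For any such $A$ chosen from the first $h$ batches, it gives
$$\mathbb E\|A^Tu\|^2\le4(I_h+Q),\qquad \mathbb E\|A^Tv\|^2\le\frac4m(I_h+Q). \tag{7}$$

*Overlap bounds new information.* Suppose the next batch is $YA$. Let the columns of $C$ be an orthonormal basis of the complement of all vectors previously multiplied by $Y^T$. The only part of the answer not already known is $C^TYA$.

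The entries of $C^TGA$ are orthonormal linear functionals of $G$, and they are orthogonal to all functionals observed earlier. Adaptively chosen orthonormal functionals of a standard Gaussian are independent standard normals. So, given the past and $(u,v)$, the matrix $C^TYA$ is Gaussian with identity covariance under both laws. Its mean is $rC^Tuv^TA$ under one and zero under the other.

The chain rule, the bound $\|u\|^2\le m$, and (7) give
$$I_{h+1}-I_h\le\frac{r^2m}{2}\,\mathbb E\|A^Tv\|^2\le2r^2(I_h+Q).$$
For a batch $Y^TA$, the same argument with $\|v\|=1$ gives
$$I_{h+1}-I_h\le\frac{r^2}{2}\,\mathbb E\|A^Tu\|^2\le2r^2(I_h+Q).$$
Thus $I_H+Q\le Q(1+2r^2)^H$. Apply (7) with $A=\widehat v$. $\square$
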